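# Multi-player Bandits with Shared Collision Rewards: The Exact Cost of Implicit Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the no-sensing multi-player bandit model of Shi and Shen, players who collide receive the same random reward. We show that this shared reward can replace a feedback link. Consider two players who signal over arms with the same known reward laws, under a mild regularity condition. We determine, to first order, the minimum expected cost of a reliable message over all variable-length interactive protocols. The optimal error exponent equals Burnashev's noiseless-feedback exponent at every rate. If the players must finish in the same slot, we determine the exponent within a factor of two, and exactly for Gaussian rewards. In the bandit game, with labeled players and known bounds separating collision from no-collision means, the same idea removes the logarithmic communication term from the regret. On each fixed Gaussian instance with a unique optimal set of arms, the centralized constant is attained even when the number of players is unknown. Neither this regret guarantee nor the synchronized Gaussian exponent is achievable if colliding players receive independent rewards.

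## I. Introduction

In decentralized multi-player multi-armed bandits (MP-MAB), players exchange information by colliding on purpose. Shi and Shen [1] study the case in which a collision is not observed and only lowers the mean reward. Their EC3 algorithm treats the receiver's arm as a noisy one-way channel and protects each message with a block code. Its regret bound has an exploration term and a communication term. The latter is proportional to $M^2K\log(1/\Delta)\log T/E_r$, for $M$ players, $K$ arms, gap $\Delta$ and horizon $T$. Here $E_r$ is the random coding exponent, which [1] presents as a limit on all communication protocols.

The one-way description omits a feature of their model. A collided arm draws a single reward, and every player on it receives that reward. The sender therefore sees the receiver's observation whenever she collides with him. In other slots she learns nothing about it. We show that this partial knowledge is as useful as complete feedback.

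Our contributions are as follows.

- **The exact cost of a message.** For two players and known, identical arm laws satisfying Assumption 2, we find the optimal expected cost and attain it with two arms (Theorem 1). For short messages and Gaussian rewards, the protocol asymptotically uses at most one eighth of the slots budgeted in [1].
- **The cost of synchronization.** Finishing in the same slot is asymptotically free for Gaussian rewards, but provably costly for some other laws (Theorem 2).
- **Regret without a logarithmic communication term.** Under the assumptions of [1], we obtain regret $\sum_{k>M}2\sigma^2\log T/\Delta_k+o(\log T)$ on every fixed instance with a positive gap (Theorem 3).
- **Sharing is necessary.** With the same marginal laws but independent collision rewards, the synchronized Gaussian exponent is at least halved. No algorithm then has the above regret guarantee when $M$ is unknown (Theorems 2 and 4).

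Section II reviews earlier work and Section III gives the model. Section IV treats communication. Sections V and VI present the bandit algorithm and its analysis, and Section VII concludes.

## II. Related Work

**Collision-sensing MP-MAB:** SIC-MMAB [2] uses forced collisions to share statistics. With observed collisions, DPE1 [3] attains the centralized lower bound of [4].

**No-sensing MP-MAB:** Huang, Combes and Trinh [5] treat zero collision rewards. Pacchiano, Bartlett and Jordan [6] allow an unknown collision mean and need less prior knowledge than [1] or this paper. Neither attains the centralized constant. Zhang, Combes and Yang [7] study symmetry breaking over noisy bandit channels. When collisions pay zero, it does not matter whether samples are shared [8]. Errors are then one-sided, and [9] uses codes that detect them. Our handshake obtains certain error detection when the noise is two-sided.

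**Coding with feedback:** Burnashev [10] found the variable-length exponent with noiseless feedback, and Nakiboğlu and Gallager [11] added input costs. We use the data-then-confirmation structure of Yamamoto and Itoh [12]. The converse in Theorem 1 is a version of the arguments in [10], [11], [13]. The new part of that theorem is achievability without a feedback link. Noisy feedback links, a different model, are studied in [14], [15].

**Other related works:** The converse in Theorem 2 adapts the chain argument for coordinated attack [16]. Guessing first and verifying afterwards goes back to [17]. Theorem 4 combines standard changes of measure [18] with the cut-and-paste idea of communication complexity.

## III. Model and Problem Formulation

### A. The Bandit Game

There are $K$ arms and $M\le K$ players labeled $1,\dots,M$. Each player knows her label, $K$, $T$ and the current time, but not $M$. She observes only her own rewards.

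Arm $k$ pays a sample from $A_k$ to a lone player and a sample from $B_k$ upon a collision. Samples are independent across arms and slots. Both laws are $\sigma$-subgaussian with $\sigma$ known, and their means $\mu[k],\nu[k]$ lie in $[0,1]$.

Under **shared sampling**, all players on a collided arm receive the same sample. This is the reward equation of [1, Section III] and is our default. Under **independent sampling**, each receives her own sample.

**Assumption 1** ([1]). The players know $\mu_{\min}$ and $\nu_{\max}$ such that $\nu[k]\le\nu_{\max}<\mu_{\min}\le\mu[k]$ for all $k$.

Let $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ be the ordered means and $\Delta_k=\mu_{(M)}-\mu_{(k)}$. The regret $R(T)$ is $T\sum_{m\le M}\mu_{(m)}$ minus the expected total reward. Logarithms are natural unless marked otherwise.

### B. The Communication Problem

A sender holds a uniform message $X\in[N]$, where $N=2^L$ and $L\ge1$. She and the receiver use two or more arms, each with the same known laws $P_0=A$ (no collision) and $P_1=B$ (collision).

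**Assumption 2.** The laws $A\ne B$ are mutually absolutely continuous. For some $s>0$, the function $\ell=\log(dB/dA)$ satisfies $\mathbb E e^{s|\ell|}<\infty$ under both laws.

This covers Gaussian laws of equal variance and Bernoulli laws with means in $(0,1)$.

In a *protocol*, each player chooses arms from her own observations, possibly using shared or private randomness. The sender stops at a stopping time $\tau_S$. The receiver stops at $\tau_R$ and outputs $\hat X$. A player who has stopped stays on her home arm, which is arm 1 for the sender and arm 2 for the receiver.

Let $c_t$ be the collision indicator. Slot $t$ costs $\kappa_{c_t}$, where $\kappa_0,\kappa_1>0$ are fixed regrets per slot. The analysis in [1] charges the two kinds of slot equally. Put $\Gamma_t=\sum_{i\le t}\kappa_{c_i}$ and $\tau=\max\{\tau_S,\tau_R\}$, and define

$$\Gamma^*(L,\delta)=\inf\{\mathbb E\Gamma_\tau:\ \mathbb P(\hat X\ne X)\le\delta\},$$

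$$n_{\rm sync}(L,\delta)=\inf\{\mathbb E\tau:\ \mathbb P(\hat X\ne X\text{ or }\tau_S\ne\tau_R)\le\delta\}.$$

Write $D_0=D(A\|B)$, $D_1=D(B\|A)$ and $Q_p=(1-p)A+pB$. Define

$$I(p)=(1-p)D(A\|Q_p)+pD(B\|Q_p),$$

$$C_\kappa=\max_p\frac{I(p)}{(1-p)\kappa_0+p\kappa_1},\qquad \rho=\max\Big\{\frac{D_0}{\kappa_0},\frac{D_1}{\kappa_1}\Big\}.$$

Let $p^*\in(0,1)$ attain $C_\kappa$. For unit costs, $C_\kappa$ is the capacity $C$. Finally, $D_*=-\min_{0\le s\le1}\log\mathbb E_Ae^{s\ell}$ is the Chernoff information.

## IV. Implicit Communication with Shared Rewards

### A. Fundamental Limits

In this section, $o(1)$ refers to $\delta\to0$ and is uniform in $L$.

**Theorem 1 (Optimal communication cost).** Under Assumption 2 and shared sampling,

$$\Gamma^*(L,\delta)=(1+o(1))\left[\frac{L\log2}{C_\kappa}+\frac{\log(1/\delta)}{\rho}\right].\tag{1}$$

The upper bound is attained by a deterministic protocol on two arms and holds for each message separately.

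With unit costs, (1) gives the best error exponent per expected slot. At a rate of $R<C$ nats per slot it is

$$E(R)=\max\{D_0,D_1\}\,(1-R/C).$$

This is Burnashev's exponent for the channel $(A,B)$ with noiseless feedback.

**Theorem 2 (Synchronization).** Let Assumption 2 hold, and put $G(E)=L\log2/C+\log(1/\delta)/E$.

1. Under shared sampling,
$$(1-o(1))\,G\big(\min\{\max\{D_0,D_1\},\,2D_1\}\big)\le n_{\rm sync}(L,\delta)\le(1+o(1))\,G(D_1).$$
2. Under independent sampling, $n_{\rm sync}(L,\delta)\ge(1-o(1))\,G(2D_*)$.

The bounds in part 1 coincide when $D_1\ge D_0$. When $D_0>2D_1$, synchronization strictly lowers the exponent. Bernoulli rewards with means $0.5$ and $0.01$ are an example, with $D_0\approx1.61$ and $D_1\approx0.64$.

For Gaussian laws whose means differ by $g$, we have $D_0=D_1=g^2/(2\sigma^2)$ and $D_*=g^2/(8\sigma^2)$. The random coding exponent is at most its zero-rate value $\log\frac{2}{1+e^{-D_*}}\le D_*/2$. For $\delta=1/T$ and $L=o(\log T)$, the comparison is as follows.

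| Scheme | Asymptotic length, in units of $\sigma^2\log T/g^2$ |
|---|---|
| Block length budget of [1, Corollary 1] | at least 16 |
| Any synchronized protocol, independent sampling | at least 4 in expectation |
| Optimal protocol, shared sampling, synchronized or not | exactly 2 in expectation |

### B. A Handshake at Capacity

A codeword is a set $\mathcal C_x\subseteq[n]$. The receiver stays on arm 2 and observes $Y_1,\dots,Y_n$. To send $x$, the sender joins him in the slots of $\mathcal C_x$. Up to a term that does not depend on $x$, the log-likelihood of $x$ is the score

$$S_x=\sum_{t\in\mathcal C_x}\ell(Y_t).$$

Only the slots in which $x$ calls for a collision enter this sum. Hence *the sender knows exactly the score that the receiver assigns to her message*.

**Lemma 1.** Fix $p,\varepsilon\in(0,1)$. There is $n_0$ with the following property. For $n\ge n_0$ and $N\le e^{n(I(p)-\varepsilon)}$, there are a threshold $\zeta$ and $N$ codewords, with sizes within $\varepsilon n$ of $pn$, such that for every $x$,

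$$\mathbb P\big(S_x\ge\zeta\text{ and }S_{x'}<\zeta\text{ for all }x'\ne x\ \big|\ X=x\big)\ge1-\varepsilon.$$

The proof is in Appendix A. Call the sender *content* if $S_X\ge\zeta$. Call the receiver *content* if exactly one message has score at least $\zeta$, and call that message his candidate. Then, with certainty,

$$\text{if both players are content, the candidate is }X.\tag{2}$$

So at every rate below capacity, a failed transmission is always flagged by at least one player.

### C. The Protocol

We now prove the upper bounds in Theorems 1 and 2. Fix a confirmation symbol $c\in\{0,1\}$ and $0<\varepsilon<\min\{1/6,I(p^*)/2\}$. Put

$$J=\lceil\log_2(2/\delta)\rceil,\qquad\beta=\frac{\delta}{4J},\qquad b=-\log\mathbb E_Ae^{\ell/2}>0,$$

$$n_1=n_0+\Big\lceil\frac{\log N}{I(p^*)-\varepsilon}\Big\rceil,\quad n_2=\Big\lceil\frac{(1+\varepsilon)\log(1/\beta)}{D_c}\Big\rceil,\quad n_3=\Big\lceil\frac{\log(1/\beta)}{b}\Big\rceil.$$

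The players repeat the following round. Anyone still active after $J$ rounds stops.

1. **Presence test** ($n_3$ slots, omitted in the first round and omitted if $c=1$). An active sender pulls arm 2. If the receiver's sum of $\ell$ is negative, he stops and outputs his latest candidate, or any message if he has none.
2. **Data** ($n_1$ slots). The players use the code of Lemma 1 with $p=p^*$.
3. **Confirmation** ($n_2$ slots). If $c=1$, a content player pulls arm 2 and a discontent player pulls arm 1. If $c=0$, a content player stays home and a discontent player pulls the other's home arm. A content player then stops if the sum of $\log(dP_c/dP_{1-c})$ over her confirmation rewards is at least $\log(1/\beta)$. On stopping, the receiver outputs his candidate.

During confirmation, the collision indicator is $c$ if both players are content and $1-c$ if exactly one is.

*Mishaps.* A *mishap* is an incorrect presence test, or a confirmation passed while the indicator is $1-c$. The first has probability at most $e^{-bn_3}\le\beta$ by the Chernoff bound. The second has probability at most $\beta$, by Markov's inequality for the likelihood ratio. The probability of any mishap is thus at most $2J\beta=\delta/2$.

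*Correctness.* Suppose there is no mishap. The first voluntary stop then occurs in a round in which both players are content, so the candidate is correct by (2). If $c=1$, the players saw identical confirmation rewards and stop together. If $c=0$ and only the sender stops, the next presence test stops the receiver with the correct candidate. If only the receiver stops, he remains on arm 2, which looks to the sender like a content receiver.

*Termination.* For small $\delta$, the law of large numbers shows that a confirmation with indicator $c$ is passed with probability at least $1-\varepsilon$. From any state reached without a mishap, the probability that a round has no mishap and leaves someone active is therefore at most $3\varepsilon\le1/2$. The total failure probability is at most $\delta/2+2^{-J}\le\delta$. For $c=1$ this includes the event $\tau_S\ne\tau_R$.

*Cost.* The expected number of rounds after the first is at most $6\varepsilon+J\delta$. For small $\delta$, each costs $O(L+\log(1/\delta))$, with a constant independent of $\varepsilon$. With $\bar\kappa=\max\{\kappa_0,\kappa_1\}$, the expected cost of the first round is at most

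$$n_1\big[(1-p^*)\kappa_0+p^*\kappa_1+\varepsilon\bar\kappa\big]+n_2\big[\kappa_c+\varepsilon\bar\kappa\big].$$

The total is at most

$$(1+O(\varepsilon)+o(1))\left[\frac{\log N}{C_\kappa}+\frac{\kappa_c\log(1/\delta)}{D_c}\right].$$

Let $\varepsilon\to0$. The better choice of $c$ gives the upper bound in Theorem 1. The choice $c=1$ with unit costs gives the one in Theorem 2. The lower bounds are proved in Appendices B and C. ∎

## V. Algorithm Design

In the bandit game, players can listen for an objection while they sit on optimal arms, so confirmation need not cost any regret. The **Guess–Handshake–Verify (GHV)** algorithm uses this observation.

Let $g=\mu_{\min}-\nu_{\max}$ and

$$\lambda=\log T,\qquad a=\lceil16\sigma^2\log\lambda/g^2\rceil,\qquad h=\lceil\lambda^2\rceil,\qquad\xi=\lambda^{-1/4}.$$

A block of rewards is *low* if its average is below $(\mu_{\min}+\nu_{\max})/2$. Player 1 is the leader. Unless told otherwise, player $m$ pulls arm $m$. In *round robin*, she pulls arm $m+t$ modulo $K$ in slot $t$.

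All players start content. A player who becomes discontent remains so and stays on her own arm until the alarm phase. The lengths of the first four phases are fixed in advance.

### A. Guess Phase

The players run round robin for $K\lceil\sqrt\lambda\rceil$ slots. The leader orders the arms by decreasing sample mean as $k_1,\dots,k_K$.

Next, for each $m=2,\dots,K$, there is a block of $a$ slots in which player $m$, if she exists, pulls arm 1. She becomes discontent if this block is not low. The leader sets $\hat M$ to the largest $m$ whose block is low, or to 1 if there is none.

### B. Handshake Phase

Each label $m=2,\dots,K$ has a reserved period. If $m\le\hat M$, the leader uses it to send the list $(\hat M,k_1,\dots,k_K)$ bit by bit. A bit takes two blocks of $a$ slots. The leader pulls arm $m$ in the first block to send 0 and in the second to send 1.

The leader becomes discontent if the block she spends on arm $m$ is not low. Player $m$ decodes the position of the low block. She becomes discontent unless every bit has exactly one low block and the result is a valid list with $\hat M\ge m$.

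### C. Verification Phase

For $Kh$ slots, the content players rotate over $k_1,\dots,k_{\hat M}$, with player $m$ using index $m+t$ modulo $\hat M$. The leader averages her first $h$ samples of arm $k_i$ to get $\tilde\mu_i$. She becomes discontent if $\tilde\mu_i<\tilde\mu_{i+1}-2\xi$ for some $i<\hat M$.

For $Kh$ further slots, each content follower $m$ pulls $k_{m-1}$. The leader samples each arm $k_i$ with $i>\hat M$ until the average $\hat\mu_{i,n}$ of her $n$ new samples satisfies

$$\hat\mu_{i,n}+\sqrt{2\sigma^2\log(Th)/n}\le\tilde\mu_{\hat M}-\xi.\tag{3}$$

She becomes discontent if $h$ samples do not suffice. Otherwise she spends the remaining slots on $k_{\hat M}$.

### D. Alarm Phase

There are $K$ blocks of $h$ slots. Players who enter this phase discontent pull arm $k$ throughout block $k$. A content player $m$ stays on arm $k_m$. At the end of the phase, she becomes discontent if block $k_m$ was low.

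### E. Final Phase

A content player $m$ pulls $k_m$ until time $T$.

A discontent player runs round robin for $Kh$ slots and computes new sample means. She compares two arms by these means if they differ by more than $2\xi$, and by index otherwise. She then commits to an arm that has exactly $m-1$ predecessors, or to any arm if there is none.

## VI. Theoretical Analysis

**Theorem 3 (Regret).** Fix an instance with shared sampling that satisfies Assumption 1. Suppose that $M=K$ or $\mu_{(M)}>\mu_{(M+1)}$. As $T\to\infty$, GHV satisfies

$$R(T)\le\sum_{k>M}\frac{2\sigma^2}{\Delta_k}\log T+O(\log^{3/4}T).$$

The expected number of slots with a collision is $O(\log\log T)$. The implied constants depend on the instance.

For Gaussian rewards of variance $\sigma^2$ and $\mu_{(M)}<1$, the centralized bound [4], [1, Eq. (3)] states that every consistent algorithm has $\liminf R(T)/\log T\ge\sum_{k>M}2\sigma^2/\Delta_k$. The leading term is therefore optimal. It does not depend on the collision rewards or on any error exponent.

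**Theorem 4 (Independent sampling).** Let $K=4$, let $M\in\{1,2\}$ be unknown, and let all rewards be Gaussian with variance $\sigma^2$. Take $\mu_{\min}=0.2$ and $\nu[k]=\nu_{\max}=0.1$ for all $k$. Under independent sampling, no algorithm, even with shared randomness, satisfies

$$\limsup_{T\to\infty}\frac{R(T)}{\log T}\le\sum_{k>M}\frac{2\sigma^2}{\Delta_k}\tag{4}$$

on every instance with $\mu_{(M)}>\mu_{(M+1)}$.

Theorem 4 is proved in Appendix D. We prove Theorem 3 here.

Take $T$ large enough that all phases fit and that distinct means differ by more than $4\xi$. Consider a block of $n$ slots on one arm that is either collided throughout or never collided. Call it *misread* if it is collided and not low, or uncollided and low. By subgaussianity, this has probability at most $e^{-ng^2/(8\sigma^2)}$. That is at most $\lambda^{-2}$ for $n=a$, and $o(1/T)$ for $n=h$. Also, an average of $h$ collision-free samples is within $\xi$ of its mean with probability $1-o(1/T)$.

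### A. Agreement

**Lemma 2.** If all $M$ players are content after the handshake phase, then $\hat M\ge M$ and they all hold the leader's list.

*Proof.* The case $M=1$ is trivial. Otherwise, player $M$ saw a low block in the guess phase. The leader saw the same rewards, so $\hat M\ge M$, and she sent the list to every follower. For each bit, the collided block was low for the leader and hence for the follower. It was the follower's only low block, so the bit was decoded correctly. ∎

### B. The Final Assignment

**Lemma 3.** With probability $1-O(1/T)$, the players commit to $M$ distinct optimal arms.

*Proof.* Suppose first that someone enters the alarm phase discontent. Every content player is then collided throughout the block that she examines. Except with probability $o(1/T)$, all players become discontent, run a collision-free round robin, and estimate every mean within $\xi$. They obtain the same correct order, with ties broken by index.

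Suppose instead that everyone enters the alarm phase content. By Lemma 2, the verification and alarm phases are collision-free. We exclude three events:

- Some alarm block is misread. This has probability $o(1/T)$.
- Some $\tilde\mu_i$, computed from collision-free samples, is off by more than $\xi$. This has probability $o(1/T)$.
- For some $i$ and $n\le h$, the left side of (3), computed from collision-free samples, is below $\mu[k_i]$. This has probability at most $Kh/(Th)=K/T$.

Outside these events, the leader's first test gives $\mu[k_i]\ge\mu[k_{i+1}]-4\xi$, and hence $\mu[k_i]\ge\mu[k_{i+1}]$, for $i<\hat M$. Test (3) gives $\mu[k_i]\le\mu[k_{\hat M}]$ for $i>\hat M$. Everyone remains content, and $k_1,\dots,k_M$ are optimal. This holds even if $\hat M>M$. ∎

### C. The Typical Run

For $i>M$, let $N_i=\lceil2\sigma^2\log(Th)/(\Delta_i-3\xi)^2\rceil$. For large $T$ we have $2\sigma^2\lambda\le N_i\le h$.

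**Lemma 4.** With probability $1-O(\lambda^{-2})$, nobody becomes discontent, there is no collision after the handshake phase, and the regret after that phase is at most $\sum_{i>M}\Delta_iN_i$.

*Proof.* The leader's initial order is correct, up to ties, with probability $1-e^{-\Omega(\sqrt\lambda)}$. The number of blocks does not depend on $T$, so none is misread with probability $1-O(\lambda^{-2})$. Then $\hat M=M$ and the handshake succeeds. With probability $1-o(1/T)$, all $\tilde\mu_i$ are within $\xi$ of their means, and the first test is passed.

For each $i>M$, we have $\hat\mu_{i,N_i}\le\mu_{(i)}+\xi$ except with probability $e^{-N_i\xi^2/(2\sigma^2)}\le e^{-\sqrt\lambda}$. The left side of (3) at $n=N_i$ is then at most $\mu_{(M)}-2\xi\le\tilde\mu_M-\xi$. So arm $k_i$ is sampled at most $N_i$ times.

During these samples the followers occupy the best $M-1$ arms, so each sample costs $\Delta_i$. All other slots after the handshake have zero regret. ∎

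### D. Proof of Theorem 3

The first two phases last $O(\sqrt\lambda)$ slots, of which $O(\log\lambda)$ can contain collisions. On the event of Lemma 4, the remaining regret is at most

$$\sum_{i>M}\Delta_iN_i=\sum_{i>M}\frac{2\sigma^2\lambda}{\Delta_i}+O(\lambda^{3/4}).$$

In every run, the players commit within $O(h)$ slots. Outside the event of Lemma 4, these slots contribute $O(h\lambda^{-2})=O(1)$ in expectation, both to the regret and to the collision count. By Lemma 3, the slots after commitment contribute $T\cdot O(1/T)=O(1)$ to both. ∎

## VII. Conclusion

A shared collision reward tells the sender the score of her own message. This is enough to attain the noiseless-feedback limit for variable-length communication and to remove the logarithmic communication term from the regret in [1].

The results have three limitations. Theorems 1 and 2 concern two players with known, identical arm laws, and they do not determine the best fixed-length protocol. The synchronized exponent is known only within a factor of two when $D_0>D_1$. Theorem 3 is asymptotic for each fixed instance, and we claim no instance-independent bound for GHV.

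## Appendix A: Proof of Lemma 1

Draw $2N$ codewords, including each slot independently with probability $p$. Send $x$. The outputs are then i.i.d. with law $Q_p$. Put

$$\zeta=n(pD_1-\varepsilon/3),\qquad Z=\sum_{t\le n}\log\big(1-p+pe^{\ell(Y_t)}\big).$$

We have $\mathbb ES_x=npD_1$ and $\mathbb EZ=nD(Q_p\|A)$. By the law of large numbers, with probability tending to one,

$$S_x\ge\zeta,\qquad Z\le n\big(D(Q_p\|A)+\varepsilon/3\big),\qquad\big||\mathcal C_x|-pn\big|\le\varepsilon n.$$

For $x'\ne x$, the codeword $\mathcal C_{x'}$ is independent of the outputs, so $\mathbb E[e^{S_{x'}}\mid Y^n]=e^Z$. Apply Markov's inequality and the identity $I(p)=pD_1-D(Q_p\|A)$. The probability that the bound on $Z$ holds and some $S_{x'}$ reaches $\zeta$ is at most

$$2Ne^{-n(I(p)-2\varepsilon/3)}\le2e^{-n\varepsilon/3}.$$

Count a codeword of the wrong size as a failure. For large $n$, some codebook has average failure probability at most $\varepsilon/2$. At least $N$ of its codewords have failure probability at most $\varepsilon$. Deleting the others cannot increase these probabilities. ∎

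## Appendix B: Lower Bound in Theorem 1

We may assume $\mathbb E\tau<\infty$. Let $U$ consist of the players' random seeds and an i.i.d. sequence with law $A$ that supplies the sender's rewards in collision-free slots. Under independent sampling, add a sequence with law $B$ for her other slots.

Given $U$, the indicator $c_t$ is a function $c_t(x)$ of the message and the receiver's rewards $Y^{t-1}$. Put $\mathcal F_t=\sigma(U,Y^t)$ and $\mathcal G_t=\sigma(X,U,Y^t)$, and define

$$f_x(t)=\prod_{i\le t}e^{c_i(x)\ell(Y_i)},\qquad\bar f(t)=\frac1N\sum_xf_x(t),\qquad\pi_t=\frac{f_X(t)}{N\bar f(t)}.$$

Thus $\pi_t$ is the posterior probability of the true message. We have

$$-\mathbb E\log\pi_{\tau_R}\le\log2+\delta\log N,\qquad\mathbb E[1-\pi_{\tau_R}]\le2\delta.\tag{5}$$

The first bound is Fano's inequality. The second holds because $1-\sum_xw_x^2\le2(1-\max_xw_x)$ for every probability vector $w$.

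Let $\tau_0$ be the smaller of $\tau_R$ and the first time that $\pi_t\ge1/2$. It is a $\mathcal G$-stopping time. All log-likelihood increments below are bounded in absolute value by $|\ell(Y_t)|$. Their conditional second moments are at most $V=\max_c\mathbb E_{P_c}\ell^2$, so optional stopping applies.

**Before $\tau_0$.** The function $I(p)-C_\kappa((1-p)\kappa_0+p\kappa_1)$ and its derivative vanish at $p^*$. Since $I'(p)=D(B\|Q_p)-D(A\|Q_p)$, this gives

$$D(P_c\|Q_{p^*})=C_\kappa\kappa_c,\qquad c=0,1.\tag{6}$$

Let $q(t)=\prod_{i\le t}(dQ_{p^*}/dA)(Y_i)$. The ratio $q/\bar f$ is a nonnegative $\mathcal F$-martingale of mean one. Ville's inequality gives $\mathbb E\sup_t\log(q(t)/\bar f(t))\le1$. Using (6), then $\pi_{\tau_0}\ge\pi_{\tau_R}/2$ and (5), we obtain

$$C_\kappa\mathbb E\Gamma_{\tau_0}=\mathbb E\log\frac{f_X(\tau_0)}{q(\tau_0)}\ge\log N+\mathbb E\log\pi_{\tau_0}-1\ge(1-\delta)\log N-3.\tag{7}$$

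**After $\tau_0$.** Let $\Lambda_t=\log\frac{\pi_t}{1-\pi_t}$. Given $\mathcal G_{t-1}$, its increment is the log-likelihood ratio of $P_{c_t}$ against a mixture of $A$ and $B$. By convexity, its conditional mean is at most $D_{c_t}\le\rho\kappa_{c_t}$.

By (5) and Jensen's inequality, $\mathbb E\Lambda_{\tau_R}\ge\log\frac1{4\delta}-\delta\log N$. Since $\Lambda_0\le0$ and $\Lambda_t<0$ before $\tau_0$, we also have $\Lambda_{\tau_0}\le(\sum_{t\le\tau_R}\ell(Y_t)^2)^{1/2}$. Hence

$$\rho\,\mathbb E[\Gamma_{\tau_R}-\Gamma_{\tau_0}]\ge\log\frac1{4\delta}-\delta\log N-\sqrt{V\,\mathbb E\tau_R}.\tag{8}$$

Combine (7) and (8), and use $\mathbb E\tau_R\le\mathbb E\Gamma_\tau/\min_c\kappa_c$. It follows that $\mathbb E\Gamma_\tau+O(\sqrt{\mathbb E\Gamma_\tau})$ is at least $1-o(1)$ times the bracket in (1). The bracket tends to infinity uniformly in $L$, which proves the bound. ∎

## Appendix C: Lower Bounds in Theorem 2

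Appendix B gives the bound with $\max\{D_0,D_1\}$. For the remaining bounds, choose a law $Q$ and a number $E$ as follows.

- Under shared sampling, $Q=B$ and $E=2D_1$.
- Under independent sampling, $Q$ is the tilted law with $D(Q\|A)=D(Q\|B)=D_*$, and $E=2D_*$.

Fix $\varepsilon\in(0,1)$. Let $u=\lfloor(1-\varepsilon)\log N/C\rfloor$ if $\log N>\sqrt{\log(1/\delta)}$, and $u=0$ otherwise. Let $v=\lfloor(1-\varepsilon)\log(1/\delta)/E\rfloor$ and $n=u+v$. Then $n\ge(1-\varepsilon-o(1))G(E)$, so it suffices to show that $\mathbb P(\tau_R\le n)\to0$.

**A chain of experiments.** In a *blind* slot, both rewards have law $Q$, whatever the actions. In a *half-blind* slot, the receiver's reward has law $Q$ and the sender's has its true law. The two rewards are independent, except that colliding players under shared sampling still share one sample. This exception is consistent because $Q=B$ in that case.

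For $0\le j\le v$, let $H_j$ be the law of the first $n$ slots when those after $u+j$ are blind. Thus $H_v$ is the true law. For $j\ge1$, obtain $H_{j-1/2}$ from $H_j$ by making slot $u+j$ half-blind. Then:

- The receiver's view has the same law under $H_{j-1}$ and $H_{j-1/2}$. In both, his rewards from slot $u+j$ onward are fresh samples from $Q$.
- The sender's view has the same law under $H_{j-1/2}$ and $H_j$. In both, her rewards are genuine through slot $u+j$ and are fresh samples from $Q$ afterwards.

Let $F$ be the event that, by time $n$, the receiver has output a wrong message or exactly one player has stopped. Let $\eta$ be the largest probability of $F$ in any of these experiments. Then

$$H_j(\tau_R\le n)\le H_j(\tau_S\le n)+\eta=H_{j-1/2}(\tau_S\le n)+\eta\le H_{j-1}(\tau_R\le n)+2\eta.$$

Summing over $j$ gives

$$\mathbb P(\tau_R\le n)\le H_0(\tau_R\le n)+2v\eta.\tag{9}$$

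**Bounding $\eta$.** Each experiment alters at most $v$ slots. The conditional Rényi divergence of order $\alpha>1$ of an altered slot from a true slot is at most

$$E_\alpha=2\max_cD_\alpha(Q\|P_c).$$

By Assumption 2, $E_\alpha\to E$ as $\alpha\downarrow1$. Fix $\alpha$ such that $(1-\varepsilon)E_\alpha\le(1-\varepsilon/2)E$. Since $\mathbb P(F)\le\delta$, Hölder's inequality gives

$$\eta\le(\delta e^{vE_\alpha})^{(\alpha-1)/\alpha}\le\delta^{\varepsilon(\alpha-1)/(2\alpha)}.$$

Hence $\eta\to0$ and $v\eta\to0$.

**The experiment $H_0$.** If $u=0$, the receiver's view is independent of $X$. Given that he stops, he errs with probability at least $1/2$. So $H_0(\tau_R\le n)\le2\eta$.

Otherwise, his rewards after slot $u$ are independent noise. Use the notation of Appendix B with unit costs, and put $\gamma=(1-\varepsilon/2)\log N$. A change of measure to i.i.d. outputs with law $Q_{p^*}$ gives

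$$H_0(\tau_R\le n,\hat X=X)\le\mathbb P\Big(\log\frac{f_X(u)}{q(u)}>\gamma\Big)+\frac{e^\gamma}{N}\le\frac{4uV}{\varepsilon^2\log^2N}+N^{-\varepsilon/2}.$$

The last step uses (6) and Chebyshev's inequality. The right side tends to zero, so $H_0(\tau_R\le n)\le\eta+o(1)$. In both cases the right side of (9) tends to zero. ∎

## Appendix D: Proof of Theorem 4

Suppose that (4) holds on all the stated instances. We use two standard facts. First, if $H(F)\to1$ and $P(F)=O(\log T/T)$, then

$$D(H\|P)\ge H(F)\log\frac1{P(F)}-\log2\ge(1-o(1))\log T.\tag{10}$$

Second, the chain rule and convexity bound each divergence below by the expected sum, over the recorded rewards, of the squared difference of conditional means divided by $2\sigma^2$. Under $H$, these means may be conditioned on unrecorded history as well.

**Step 1: collisions are rare.** Consider a two-player instance with $\mu_{(1)}>\mu_{(2)}>\mu_{(3)}$. For a suboptimal arm $k$, put $d_k=\mu_{(2)}-\mu[k]$. Let $n_k^m$ be the expected number of collision-free pulls of $k$ by player $m$. Let $z$ be the expected number of slots with a collision.

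Compare with the instance in which $\mu[k]$ is raised to just above $\mu_{(2)}$. Apply (10) to the event that $k$ is pulled in fewer than $T/2$ slots. This gives $n_k^1+n_k^2\ge(2\sigma^2/d_k^2-o(1))\log T$. On the other hand, $R(T)\ge\sum_kd_k(n_k^1+n_k^2)+0.2z$. So (4) forces

$$n_k^1+n_k^2=(2\sigma^2/d_k^2+o(1))\log T,\qquad z=o(\log T).\tag{11}$$

For a small $\epsilon>0$, we apply this to the mean vectors

$$\boldsymbol\mu=(0.3+\epsilon,\ 0.3,\ 0.2,\ 0.2),\qquad\boldsymbol\mu'=(0.3+\epsilon,\ 0.3,\ 0.95,\ 0.9).$$

**Step 2: player 1 does almost all the exploration on $\boldsymbol\mu$.** Fix $k\in\{3,4\}$. Compare her view with her view when she is alone and $\mu[k]$ is raised to $0.3+2\epsilon$. The divergence is at most $[n_k^1(0.1+2\epsilon)^2+z]/(2\sigma^2)$. Apply (10) to the event that she pulls $k$ fewer than $T/2$ times. This gives

$$n_k^1\ge\big(2\sigma^2/(0.1+2\epsilon)^2-o(1)\big)\log T.$$

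Together with (11), it follows that on $\boldsymbol\mu$,

$$n_3^2+n_4^2\le\big(O(\epsilon)\sigma^2+o(1)\big)\log T.\tag{12}$$

**Step 3: splicing two runs.** Run the two-player game on $\boldsymbol\mu'$ and on $\boldsymbol\mu$, with the same seeds and independent rewards. Let $H$ be the joint law of the seeds, player 1's rewards from the first run, and player 2's rewards from the second. Let $P$ be the law of the seeds and both players' rewards in a genuine run on $\boldsymbol\mu'$.

Under $P$, the two rewards of a slot are conditionally independent. This is where independent sampling is used. We bound $D(H\|P)$ slot by slot.

- A slot in which either run has a collision, or player 2 pulls arm 3 or 4 in the second run, contributes at most $1/\sigma^2$. By (11) and (12), these slots contribute $(O(\epsilon)+o(1))\log T$ in total.
- Any other slot in which the two spliced actions differ contributes zero, because arms 1 and 2 have the same means in both instances.
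- In each remaining slot, player 1 pulls arm 1 or 2 without collision in the first run. Such a slot contributes at most $(0.2+\epsilon)^2/\sigma^2$. By (11), their expected number is at most $(4\sigma^2/(0.6-\epsilon)^2+o(1))\log T$.

Therefore

$$D(H\|P)\le\big(\tfrac49+O(\epsilon)+o(1)\big)\log T.$$

Let $F$ be the event that player 2 spends at least $T/2$ slots on arms 1 and 2. Then $H(F)\to1$, while (4) gives $P(F)=O(\log T/T)$. For small $\epsilon$, this contradicts (10). ∎
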